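\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\sf E}}

\title{Working covariance structures that reproduce all general ridge estimators, and universal rigidity of the design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a general linear model with $n$ observations and $k$ regressors, this paper determines when a linear space of working precision matrices can reproduce the general ridge estimator exactly, whatever the true dispersion matrix and the penalty are.
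A necessary and sufficient condition is given for every design.
For a fixed space, $n\ge 2k$ and almost every design, the same condition is already necessary for reproducing all Gauss--Markov estimators, and the bound $2k$ cannot be lowered.
When the space is defined by a sparsity graph and the model has an intercept, the condition is, for almost every design, the universal rigidity of the graph placed on the design points.
We also find the sparsest such structures for designs in general position, and bound the efficiency lost by smaller structures.
\\

\noindent MSC-2020. primary: 62J05. secondary: 62J07, 52C25.\\
key words and phrases: Best linear unbiased estimator; General ridge estimator; Rao's covariance structure; Sparse precision matrix; Universal rigidity
\end{abstract}

\section{Introduction}\label{sec1}

This paper asks which families of simple dispersion matrices can stand in for an arbitrary true one without changing the estimator of the regression coefficients.
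The setting is the general linear model
\[
y=X\beta+\varepsilon,\quad \E[\varepsilon]=0,\quad \E[\varepsilon\varepsilon^\top]=\sigma^2\Omega ,
\]
where the design $X$ is an $n\times k$ matrix of rank $k<n$, $\sigma^2>0$ and $\Omega\in\cS^+(n)$.
We write $\cS(m)$, $\cS^N(m)$ and $\cS^+(m)$ for the symmetric, positive semidefinite and positive definite matrices of order $m$.
The columns of $Z$ form a basis of $\ker X^\top$.
The general ridge estimators are
\[
\hat\beta(\Psi,K)=(X^\top\Psi^{-1}X+K)^{-1}X^\top\Psi^{-1}y \qquad (\Psi\in\cS^+(n),\ K\in\cS^N(k)).
\]
Those with $\Psi=\Omega$ are the linearly sufficient and linearly admissible estimators (Rao, 1976; Markiewicz, 1996).
Among them is the Gauss--Markov estimator $\hat\beta(\Omega,0)$.

The question of when $\Omega$ may be replaced by $I$ has a long history, surveyed by Puntanen and Styan (1989).
Rao (1967) showed that $\hat\beta(I,0)=\hat\beta(\Omega,0)$ for all $y$ exactly when
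\begin{equation}\label{RCS}
\Omega=X\Gamma X^\top+Z\Delta Z^\top
\end{equation}
with $\Gamma$ and $\Delta$ positive definite.
Tsukuda and Kurata (2020) proved that $\hat\beta(I,K_2)=\hat\beta(\Omega,K_1)$ is equivalent to \eqref{RCS} together with $X^\top X\Gamma K_1=K_2$, and found that this forces certain matrices to commute.
Mukasa and Tsukuda (2025) and Mukasa (2026) gave further forms and applications of that result.
Kurata (1998) measured the departure of $\Omega$ from \eqref{RCS} by $\rk(X^\top\Omega Z)$.

These theorems concern a single working matrix, and for a given design they apply only to a null set of $\Omega$.
In applications, the working matrix is usually selected from a family.
Its inverse may be a combination of given basis matrices (Qu, Lindsay and Li, 2000), or may have a prescribed pattern of zeros (Rue and Held, 2005).
Rao's question then becomes whether the family contains a member that is as good as the true $\Omega$.

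To formulate this, call a linear subspace $\cL\subset\cS(n)$ that contains a positive definite matrix a \emph{working structure}.
We say that $\cL$ \emph{reproduces} $\hat\beta(\Omega,K_1)$ if there are $\Psi\in\cS^+(n)$ with $\Psi^{-1}\in\cL$ and $K_2\in\cS^N(k)$ such that
\begin{equation}\label{EQ}
\hat\beta(\Psi,K_2)=\hat\beta(\Omega,K_1)\quad\text{for all }y\in\R^n .
\end{equation}
For a given design, $\cL$ is \emph{lossless} if it reproduces $\hat\beta(\Omega,K_1)$ for all $\Omega$ and $K_1$.
It is \emph{Gauss--Markov lossless} if it reproduces $\hat\beta(\Omega,0)$ for all $\Omega$.
The matrices $\Psi$ and $K_2$ may depend on $X$, $\Omega$ and $K_1$.
Thus we study the best member of the family.
This is the relevant member when a working matrix is selected by minimizing the variance of the estimator, as in Young and Shah (2024).
A likelihood fit need not find it.

In Section~\ref{sec2}, lossless structures are characterized for every design.
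Section~\ref{sec3} contains the main theorem: for a fixed $\cL$, $n\ge2k$ and almost every design, a Gauss--Markov lossless structure is lossless.

In Section~\ref{sec4}, these results are applied to the precision matrices supported on a graph $G$, in a model with an intercept and covariate vectors $p_1,\dots,p_n\in\R^{k-1}$.
Join $p_i$ and $p_j$ by a bar whenever $ij$ is an edge.
For $n\ge2k$ and almost all covariates, we prove that \emph{every Gauss--Markov estimator is reproduced if and only if the lengths of the bars determine all distances between the points, in every ambient dimension}.
This property is known as universal rigidity.
We also find the least number of edges of a lossless graph when $k\ge2$ and $X$ is in \emph{general position}, meaning that any $k$ rows of $X$ are linearly independent.

Section~\ref{sec5} treats two related problems, both for $n\ge2k$.
The first concerns working models in which each error is regressed on a few earlier ones (Vecchia, 1988).
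For a design in general position, $k$ earlier errors always suffice, whereas with $k-1$ the worst-case loss of efficiency is infinite.
The second is the worst-case loss of a working structure of given dimension when the condition number of $\Omega$ is bounded.

The closest statistical precedent known to us is Dette, Pepelyshev and Zhigljavsky (2016).
They recover the best linear unbiased estimator by signed diagonal weights when $k=1$, and by matrix-valued weights when $k>1$.
Rigidity has been used for a different statistical question, the existence of the maximum likelihood estimator in Gaussian graphical models (Gross and Sullivant, 2018; Bernstein et al., 2024).
On the geometric side, the description of generic universal rigidity by semidefinite matrices is due to Connelly (1982) and Gortler and Thurston (2014).
The Gauss--Markov problem needs an additional rank inequality, which is proved in Proposition~\ref{key}.

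Throughout, $\cS(m)$ carries the inner product $\tr(AB)$, and $\|\cdot\|$ is the Euclidean or Frobenius norm.
The $e_i$ are the coordinate vectors, and ``almost every'' refers to Lebesgue measure.

\section{Equality between two general ridge estimators}\label{sec2}

We first solve \eqref{EQ} for given $\Omega$ and $K_1$, and then let them vary.
The following consequence of the separation theorem is used.
\begin{itemize}
\item[(S)] A linear subspace of $\cS(m_1)\times\dots\times\cS(m_s)$ contains a tuple of positive definite matrices if and only if its orthogonal complement contains no nonzero tuple of positive semidefinite matrices.
\end{itemize}
For nonsingular $M$, replacing $X$ by $XM$ and $K$ by $M^\top KM$ multiplies $\hat\beta(\Psi,K)$ by $M^{-1}$.
Such a reparametrization does not affect \eqref{EQ}.
By simultaneous diagonalization we may therefore assume that
\begin{equation}\label{norm}
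X^\top\Omega^{-1}X=I,\qquad K_1=\diag(\lambda_1I_{k_1},\dots,\lambda_sI_{k_s})
\end{equation}
with distinct $\lambda_j\ge0$.
Partition $V=\Omega^{-1}X=(V_1,\dots,V_s)$ accordingly.
Part (i) below is a restatement of the criterion of Tsukuda and Kurata (2020) with $\Psi$ as the unknown.

\begin{prop}\label{fixed}
Assume \eqref{norm}.
\begin{enumerate}
\item[(i)] The equality \eqref{EQ} holds for some $K_2\in\cS^N(k)$ if and only if
\begin{equation}\label{form}
\Psi^{-1}=\sum_{j=1}^sV_jT_jV_j^\top+ZDZ^\top
\end{equation}
with positive definite $T_1,\dots,T_s$ and $D$.
\item[(ii)] A working structure $\cL$ fails to reproduce $\hat\beta(\Omega,K_1)$ if and only if there is $Q\in\cL^\perp$ for which the matrices $V_1^\top QV_1,\dots,V_s^\top QV_s$ and $Z^\top QZ$ are positive semidefinite and not all zero.
\end{enumerate}
\end{prop}

\begin{proof}
Put $T=X^\top\Psi^{-1}X$.
The equality \eqref{EQ} reads $\Psi^{-1}X=V(I+K_1)^{-1}(T+K_2)$.
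Multiplying by $X^\top$ gives $T=(I+K_1)^{-1}(T+K_2)$.
Hence \eqref{EQ} is equivalent to
\[
\Psi^{-1}X=VT\quad\text{and}\quad K_2=K_1T .
\]
The matrix $K_1T$ is symmetric if and only if $T=\diag(T_1,\dots,T_s)$, and it is then positive semidefinite.
Since $X^\top V=I$, the first equation says that $\Psi^{-1}-VTV^\top$ annihilates $X$, that is, has the form $ZDZ^\top$.
As $(V,Z)$ is nonsingular, $VTV^\top+ZDZ^\top$ is positive definite exactly when $T$ and $D$ are.
This proves (i).

The symmetric tuples $(T_1,\dots,T_s,D)$ for which the right-hand side of \eqref{form} lies in $\cL$ form a linear space.
Its orthogonal complement consists of the tuples $(V_1^\top QV_1,\dots,V_s^\top QV_s,Z^\top QZ)$ with $Q\in\cL^\perp$.
Thus (ii) follows from (S).
\end{proof}

Every $V$ with $X^\top V=I$ occurs in Proposition~\ref{fixed}, because
\[
\Omega_V=(VV^\top+ZZ^\top)^{-1}
\]
satisfies $\Omega_V^{-1}X=V$.
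The part of the obstruction in (ii) that does not involve $\Omega$ is the convex cone
\[
\cC(X)=\{Q\in\cL^\perp: z^\top Qz\ge0\ \text{for all }z\in\ker X^\top\}.
\]

\begin{thm}\label{all}
For every design $X$ and every working structure $\cL$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\cL$ is lossless.
\item[(b)] $\cL$ reproduces $\hat\beta(\Omega,K_1)$ whenever $\rk(X^\top\Omega Z)\le1$ and $K_1\in\cS^+(k)$.
\item[(c)] $\cC(X)=\{0\}$.
\item[(d)] For every $\Omega\in\cS^+(n)$ there is $\Psi\in\cS^+(n)$ with $\Psi^{-1}\in\cL$ and $\Psi^{-1}X=\Omega^{-1}X$.
\end{enumerate}
\end{thm}

\begin{proof}
Clearly (a) implies (b), and (d) implies (a) with $K_2=K_1$.

Suppose that (c) fails, and let $0\ne Q\in\cC(X)$.
Since $Q$ is orthogonal to a positive definite matrix, there is $v$ with $v^\top Qv>0$.
Choose a small $k\times k$ matrix $E$ such that $V=(v,\dots,v)+XE$ has $X^\top V$ nonsingular and each column $v_j$ of $V$ satisfies $v_j^\top Qv_j>0$.
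After a reparametrization, $X^\top V=I$.
Take $\Omega=\Omega_V$ and $K_1=\diag(1,2,\dots,k)$.
Inversion of a partitioned matrix gives
\[
\rk(X^\top\Omega Z)=\rk(X^\top\Omega^{-1}Z)=\rk(V^\top Z)\le1 .
\]
By Proposition~\ref{fixed}(ii), $\hat\beta(\Omega,K_1)$ is not reproduced.
Hence (b) implies (c).

Finally, assume (c).
The orthogonal complement of $\cL+\{ZDZ^\top:D\in\cS(n-k)\}$ is $\{Q\in\cL^\perp:Z^\top QZ=0\}$, which is zero.
So for any $\Omega$ there is $D\in\cS(n-k)$ with $\Omega^{-1}+ZDZ^\top\in\cL$.
Moreover, $\{Z^\top QZ:Q\in\cL^\perp\}$ contains no nonzero positive semidefinite matrix.
By (S), there is $D_0\in\cS^+(n-k)$ with $ZD_0Z^\top\in\cL$.
For large $t$, the matrix
\[
\Psi^{-1}=\Omega^{-1}+Z(D+tD_0)Z^\top
\]
is positive definite and satisfies (d).
\end{proof}

\begin{rem}
The freedom to change the penalty never turns a structure into a lossless one.
By (b), the first class beyond \eqref{RCS} in the classification of Kurata (1998) is already as demanding as the whole of $\cS^+(n)$.
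\end{rem}

\begin{rem}
Under (d), the quantity $(y-X\beta)^\top(\Psi^{-1}-\Omega^{-1})(y-X\beta)$ does not depend on $\beta$.
Hence one $\Psi$ serves for all penalized least squares estimators, quadratic or not.
The two residual sums of squares differ by $y^\top(\Psi^{-1}-\Omega^{-1})y$, so they agree identically only if $\Psi=\Omega$.
\end{rem}

\begin{rem}\label{robust}
If (c) fails, the estimator $W^\top y$ with $W=V(I+K_1)^{-1}$ constructed in the proof is not even a limit of estimators available from $\cL$.
Indeed, for $W'$ near $W$, the matrix $X^\top W'$ has distinct eigenvalues in $(0,1)$, and a reparametrization near the identity makes it diagonal.
Then $W'=V'(I+K_1')^{-1}$, where $X^\top V'=I$, $V'$ is near $V$, and $K_1'$ is diagonal with distinct positive entries.
The same $Q$ excludes $W'$.
\end{rem}

\section{Equality with the Gauss--Markov estimator}\label{sec3}

The proof of Theorem~\ref{all} used a penalty with distinct eigenvalues, so that $Q$ had to be positive only on $k$ separate vectors.
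When $K_1=0$, Proposition~\ref{fixed} requires $Q$ to be nonnegative on a whole $k$-dimensional complement of $\ker X^\top$.
An element of $\cC(X)$ need not admit such a complement.
Nevertheless, the two problems have the same answer for typical designs.

\begin{thm}\label{main}
Let $n\ge2k$ and fix a working structure $\cL$.
For almost every $X\in\R^{n\times k}$, the structure $\cL$ is Gauss--Markov lossless if and only if it is lossless.
If $k<n<2k$, there is a working structure for which this equivalence fails on a nonempty open set of designs.
\end{thm}

The theorem rests on the following description of $\cC(X)$.

\begin{prop}\label{key}
Fix a working structure $\cL$.
For almost every $X$, either $\cC(X)=\{0\}$, or $\cC(X)$ contains a matrix
\begin{equation}\label{dec}
Q=YY^\top+XBX^\top
\end{equation}
such that $Y$ is $n\times r$ with $r\ge1$, $\rk(X,Y)=k+r$, $B\in\cS(k)$, and
\begin{equation}\label{rankineq}
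\rk(B)\le r\quad\text{or}\quad r=n-k .
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: regular designs.}
The set of pairs $(X,Q)$ with $\rk(X)=k$ and $Q\in\cC(X)$ is semialgebraic.
Divide it according to the rank of the $n\times(k+n)$ matrix $(X,Q)$.
Each part is semialgebraic, and is therefore a finite union of smooth submanifolds (Bochnak, Coste and Roy, 1998, Proposition 2.9.10).
Call $X_0$ \emph{regular} if it is not a critical value of the projection $(X,Q)\mapsto X$ on any of these manifolds.
By Sard's theorem, almost every design is regular.
A submersion has local sections, so a regular $X_0$ has the following property.
\begin{itemize}
\item[(R)] Every element of $\cC(X_0)$ is the value at $X_0$ of a smooth map $X\mapsto Q(X)\in\cC(X)$, defined near $X_0$, along which $\rk(X,Q(X))$ is constant.
\end{itemize}
Fix a regular $X_0$ with $\cC(X_0)\ne\{0\}$, and let $Z$ correspond to $X_0$.
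Choose a nonzero $Q_0\in\cC(X_0)$ for which $r=\rk(Z^\top Q_0Z)$ is largest, and put
\[
\cK=\{z\in\ker X_0^\top:z^\top Q_0z=0\}.
\]
This is a linear space of dimension $l=n-k-r$.
We have
\begin{equation}\label{common}
z^\top Qz=0\quad\text{for all }Q\in\cC(X_0)\text{ and }z\in\cK,
\end{equation}
since otherwise $Q_0+Q$ would give a larger rank.

\emph{Step 2: we show that}
\begin{equation}\label{kill}
Qz=0\quad\text{for all }Q\in\cC(X_0)\text{ and }z\in\cK .
\end{equation}
Suppose that $Q_1z\ne0$ for some $Q_1\in\cC(X_0)$ and $z\in\cK$, and extend $Q_1$ to a map $Q(X)$ by (R).
Let $P_X$ be the orthogonal projection onto $\ker X^\top$, and set
\[
R(X)=P_XQ(X)P_X,\qquad U(X)=\tfrac12(I+P_X)Q(X)X(X^\top X)^{-1}.
\]
Then $R(X)\in\cS^N(n)$ and
\[
Q(X)=R(X)+U(X)X^\top+XU(X)^\top .
\]
By \eqref{common}, $R(X_0)z=0$.
Hence $Q_1z=X_0a$, where $a=U(X_0)^\top z\ne0$.
Choose a closed ball of radius $\delta>0$ about $X_0$ on which $Q(X)$ is defined and $z^\top U(X)a\ge\|a\|^2/2$.

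We now run a random walk on designs.
Let $h$ be the reciprocal of a positive integer, and let $\xi_0,\xi_1,\dots$ be independent and uniform on $\{-1,1\}^n$.
With $e_1\in\R^k$, define
\[
X_{j+1}=X_j+hU(X_j)+\sqrt h\,R(X_j)^{1/2}\xi_je_1^\top .
\]
Stop at the first time $\tau$ at which either $X_\tau$ is outside the ball or $\tau=1/h$.
The matrices $X_\tau$ are bounded uniformly in $h$.
Write $\E_j$ for expectation given $\xi_0,\dots,\xi_{j-1}$.
On $\{j<\tau\}$,
\begin{align}
\E_j[X_{j+1}X_{j+1}^\top-X_jX_j^\top]&=hQ(X_j)+h^2U(X_j)U(X_j)^\top,\label{w1}\\
\E_j[z^\top(X_{j+1}-X_j)a]&\ge h\|a\|^2/2,\label{w2}\\
\E_j[\|X_{j+1}-X_0\|^2-\|X_j-X_0\|^2]&\le Ch,\label{w3}
\end{align}
where $C$ does not depend on $h$.

Put $G_h=\E[X_\tau X_\tau^\top]$.
Summing \eqref{w1} over $j<\tau$ shows that $G_h-X_0X_0^\top$ is within $O(h)$ of $\cL^\perp$.
The stopping rule gives $h\tau+\delta^{-2}\|X_\tau-X_0\|^2\ge1$, so \eqref{w3} yields $h\E[\tau]\ge(1+C\delta^{-2})^{-1}$.
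By \eqref{w2}, $z^\top X_0=0$ and the Cauchy--Schwarz inequality,
\[
z^\top G_hz\ge\frac{(\E[z^\top X_\tau a])^2}{\|a\|^2}\ge\frac{\|a\|^2}{4(1+C\delta^{-2})^2}.
\]
Let $G_0$ be a limit point of $G_h$ as $h\to0$.
It is positive semidefinite and $G_0-X_0X_0^\top\in\cL^\perp$, so $G_0-X_0X_0^\top\in\cC(X_0)$.
But $z^\top(G_0-X_0X_0^\top)z>0$, contrary to \eqref{common}.
This proves \eqref{kill}.

\emph{Step 3: the decomposition.}
Choose an $n\times r$ matrix $Z_1$ with $X_0^\top Z_1=0$ and $Z_1^\top Q_0Z_1=I$, and put $Y=Q_0Z_1$.
Since $Z_1^\top Y=I$, we have $\rk(X_0,Y)=k+r$.
The matrix $Q_0-YY^\top$ annihilates $Z_1$ and, by \eqref{kill}, also $\cK$.
It thus annihilates $\ker X_0^\top$, so $Q_0=YY^\top+X_0BX_0^\top$ for some $B\in\cS(k)$.
If $l=0$, then $r=n-k\ge1$ and the proof is finished.

\emph{Step 4: the rank inequality.}
Let $l\ge1$, and let the columns of $N$ be a basis of $\cK$.
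Consider the linear space
\[
\mathcal T=\{(E,F)\in\R^{r\times l}\times\R^{k\times l}: YE+X_0F=Q'N\text{ for some }Q'\in\cL^\perp\}.
\]
Suppose that $(0,F)\in\mathcal T$, with corresponding $Q'$.
Then $Z^\top Q'N=0$, so the quadratic form of $Q'$ on $\ker X_0^\top$ has $\cK$ in its null space.
Hence $Q_0+\epsilon Q'\in\cC(X_0)$ for small $\epsilon>0$.
Now \eqref{kill} gives $Q'N=0$, and so $F=0$.
The projection $(E,F)\mapsto E$ is therefore injective on $\mathcal T$, and $\dim\mathcal T\le rl$.

For a lower bound, extend $Q_0$ to a map $Q(X)$ by (R).
Given any $n\times k$ matrix $\dot X$, put $X(t)=X_0+t\dot X$ and $Q(t)=Q(X(t))$.
By \eqref{kill}, $\cK=\ker X_0^\top\cap\ker Q_0$.
Since $\rk(X(t),Q(t))$ is constant, there is a smooth $N(t)$ with
\[
N(0)=N,\qquad X(t)^\top N(t)=0,\qquad Q(t)N(t)=0 .
\]
Differentiation at $t=0$ gives $X_0^\top\dot N=-\dot X^\top N$ and
\[
\dot QN=-Q_0\dot N=-YY^\top\dot N+X_0B\dot X^\top N .
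\]
Here $\dot Q\in\cL^\perp$, so $(-Y^\top\dot N,\,B\dot X^\top N)\in\mathcal T$.
As $\dot X^\top N$ ranges over all $k\times l$ matrices, $\dim\mathcal T\ge l\,\rk(B)$.
Hence $\rk(B)\le r$.
Finally, $r\ge1$ because $Q_0\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
A lossless structure is Gauss--Markov lossless.
For the converse, let $n\ge2k$, let $X$ satisfy the conclusion of Proposition~\ref{key}, and suppose that $\cL$ is not lossless.
By Theorem~\ref{all}, $\cC(X)\ne\{0\}$, so it contains a matrix $Q$ as in \eqref{dec}.
Both alternatives in \eqref{rankineq} give $\rk(B)\le r$, since $n-k\ge k$.
Hence there is a $k\times r$ matrix $M$ with $B+MM^\top\in\cS^N(k)$.
Since $(X,Y)$ has full column rank, there is $V$ with $X^\top V=I$ and $Y^\top V=M^\top$.
Then
\[
V^\top QV=MM^\top+B\quad\text{and}\quad Z^\top QZ=Z^\top YY^\top Z\ne0
\]
are positive semidefinite.
By Proposition~\ref{fixed}(ii), $\hat\beta(\Omega_V,0)$ is not reproduced.

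Now let $k<n<2k$, $Q=\diag(I_{n-k},-I_k)$ and $\cL=\{Q\}^\perp$.
The designs with $Z^\top QZ$ positive definite form an open set containing $(0,I_k)^\top$.
For them, $\cC(X)$ consists of the nonnegative multiples of $Q$, so $\cL$ is not lossless.
Because $2k>n$, every $k$-dimensional subspace meets the negative eigenspace of $Q$ nontrivially.
Thus $V^\top QV$ is not positive semidefinite for any $V$ of rank $k$.
By Proposition~\ref{fixed}(ii), $\cL$ is Gauss--Markov lossless.
\end{proof}

\begin{rem}
By Proposition~\ref{fixed}(i), a structure that reproduces $\hat\beta(\Omega,K_1)$ also reproduces $\hat\beta(\Omega,0)$.
Hence, for $n\ge2k$ and almost every design, reproducing $\hat\beta(\Omega,K_1)$ for all $\Omega$ and one fixed penalty, such as $K_1=\lambda I$, is also equivalent to being lossless.
Unlike Remark~\ref{robust}, Theorem~\ref{main} concerns exact equality only.
It does not exclude approximation by increasingly ill-conditioned working matrices.
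\end{rem}

\section{Classification of sparse working structures}\label{sec4}

For a graph $G$ on $\{1,\dots,n\}$, let $\cL_G$ consist of the symmetric matrices whose $(i,j)$ entry vanishes whenever $i\ne j$ and $ij$ is not an edge.
Then $\cL_G^\perp$ consists of the symmetric matrices that vanish on the diagonal and on the edges.
For every nonsingular diagonal matrix $\Lambda$,
\begin{equation}\label{scale}
\cC(\Lambda X)=\Lambda\,\cC(X)\,\Lambda .
\end{equation}

Let $k\ge2$.
For a configuration $p=(p_1,\dots,p_n)$ affinely spanning $\R^{k-1}$, let $X(p)$ be the design with rows $(1,p_i^\top)$.
The framework $(G,p)$ is \emph{universally rigid} if any points $q_1,\dots,q_n$ of any Euclidean space that satisfy $\|q_i-q_j\|=\|p_i-p_j\|$ on the edges satisfy it for all pairs.

\begin{thm}\label{rigid}
Let $k\ge2$ and $n\ge2k$.
For almost every $p$, the following are equivalent for every graph $G$.
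\begin{enumerate}
\item[(a)] $\cL_G$ is Gauss--Markov lossless for $X(p)$.
\item[(b)] $\cL_G$ is lossless for $X(p)$.
\item[(c)] $(G,p)$ is universally rigid.
\end{enumerate}
For almost every $p$, (b) and (c) are also equivalent when $k<n<2k$.
\end{thm}

\begin{proof}
There are finitely many graphs, so we may fix $G$.
By \eqref{scale}, the null set of designs for which the conclusion of Proposition~\ref{key} fails is invariant under $X\mapsto\Lambda X$.
The map $(\Lambda,p)\mapsto\Lambda X(p)$ is a diffeomorphism onto an open set of designs.
By Fubini's theorem, the conclusion holds for $X=X(p)$ for almost every $p$.
Fix such a $p$.
The proof of Theorem~\ref{main} shows that (a) and (b) are equivalent, and this is the only use of $n\ge2k$.

Assume (b), and let $q$ have the same edge lengths as $p$.
The matrix with entries $Q_{ij}=\|p_i-p_j\|^2-\|q_i-q_j\|^2$ lies in $\cL_G^\perp$.
If $X^\top z=0$, then $\sum_i z_i=0$ and $\sum_i z_ip_i=0$, whence
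\[
z^\top Qz=2\Big\|\sum_i z_iq_i\Big\|^2\ge0 .
\]
Thus $Q\in\cC(X)=\{0\}$, which proves (c).

If (b) fails, take $Q\in\cC(X)$ as in \eqref{dec}.
For small $\epsilon>0$, the matrix
\[
XX^\top+\epsilon Q=X(I+\epsilon B)X^\top+\epsilon YY^\top
\]
is the Gram matrix of some points $q_1,\dots,q_n$.
They satisfy $\|q_i-q_j\|^2=\|p_i-p_j\|^2-2\epsilon Q_{ij}$.
Since $Q$ is nonzero and vanishes on the edges, (c) fails.
\end{proof}

\begin{rem}
In mechanical terms, $\Psi^{-1}X=\Omega^{-1}X$ says that the entries of $\Psi^{-1}$ are stresses resolving the load $\Omega^{-1}X$.
The matrix $ZD_0Z^\top$ in the proof of Theorem~\ref{all} is a positive semidefinite equilibrium stress of maximal rank.
The equivalence of (c) with $\cC(X)=\{0\}$ for generic $p$ is in substance the theorem of Connelly (1982) and Gortler and Thurston (2014); see also Laurent and Varvitsiotis (2014).
\end{rem}

A configuration is \emph{generic} if its coordinates are algebraically independent over $\mathbb Q$.
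A graph is \emph{generically globally rigid} in $\R^d$ if the edge lengths of a generic configuration determine it up to congruence within $\R^d$.
This property does not depend on the generic configuration chosen (Gortler, Healy and Thurston, 2010).

\begin{cor}\label{ggr}
Let $k\ge2$ and $n\ge2k$.
The structure $\cL_G$ is Gauss--Markov lossless for a set of $p$ of positive measure if and only if $G$ is generically globally rigid in $\R^{k-1}$.
\end{cor}

\begin{proof}
The universally rigid configurations of $G$ form a semialgebraic set defined over $\mathbb Q$.
Such a set has positive measure exactly when it contains a generic point.
Connelly, Gortler and Theran (2020) proved that every generically globally rigid graph has a generic universally rigid configuration, and the converse is immediate.
Now apply Theorem~\ref{rigid}.
\end{proof}

With one covariate, the graphs in Corollary~\ref{ggr} are the $2$-connected ones.
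With two, they are the $3$-connected graphs that remain generically rigid in the plane after deletion of any edge (Jackson and Jord\'an, 2005).

We next find the smallest lossless graphs, with no assumption of an intercept.
The construction follows the minimal universally rigid frameworks of Kelly and Micheletti (2014) in two and three dimensions.

\begin{prop}\label{size}
Every lossless working structure satisfies $\dim\cL\ge nk-\binom k2+1$.
If $k\ge2$ and $X$ is in general position, the least number of edges of a graph $G$ with $\cL_G$ lossless is
\begin{equation}\label{edges}
(k-1)n-\binom k2+1 .
\end{equation}
\end{prop}

\begin{proof}
If $\cC(X)=\{0\}$, the map $Q\mapsto Z^\top QZ$ is injective on $\cL^\perp$ and its range omits $I$.
Hence $\dim\cL^\perp\le\binom{n-k+1}2-1$, which is the first assertion.
Since $\dim\cL_G$ is $n$ plus the number of edges, \eqref{edges} is a lower bound.

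To attain it, let $x_i^\top$ be the rows of $X$ and put $s=n-k+2$.
Call the $k-2$ vertices $s+1,\dots,n$ hubs, and join each hub to every other vertex.
Choose a $k\times2$ matrix $M$ of rank two with $M^\top x_i=0$ at the hubs.
By general position, the vectors $M^\top x_1,\dots,M^\top x_s$ are pairwise linearly independent.
We can choose $M$ so that their first coordinates are nonzero.
By \eqref{scale} and relabelling, we may assume that $M^\top x_i=(1,t_i)^\top$ with $t_1<\dots<t_s$.
Add the cycle $1,2,\dots,s,1$.
The number of edges is $\binom{k-2}2+(k-1)s$, which equals \eqref{edges}.

Let $Q\in\cC(X)$.
Its rows and columns at the hubs vanish.
Any $z\in\R^s$ with $\sum_i z_i=\sum_i z_it_i=0$ extends to a vector of $\ker X^\top$, because $\sum_i z_ix_i$ lies in the span of the hub vectors.
Hence $z^\top Qz\ge0$ for such $z$.

Put $d_i=(e_{i+1}-e_i)/(t_{i+1}-t_i)$ for $i<s$.
Then $d_i^\top Qd_i=0$, and the choice $z=d_i-d_j$ gives $d_i^\top Qd_j\le0$.
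Since $1$ and $s$ are adjacent,
\[
0=(e_s-e_1)^\top Q(e_s-e_1)=\sum_{i,j<s}(t_{i+1}-t_i)(t_{j+1}-t_j)\,d_i^\top Qd_j .
\]
So every $d_i^\top Qd_j$ is zero.
It follows that $-2Q_{ij}=(e_i-e_j)^\top Q(e_i-e_j)=0$ for all $i,j\le s$.
Thus $Q=0$, and Theorem~\ref{all} applies.
\end{proof}

\begin{rem}
By Theorem~\ref{main}, for $n\ge2k\ge4$ and almost every design, \eqref{edges} is also the least number of edges needed to reproduce all Gauss--Markov estimators.
In simple linear regression with distinct covariate values in increasing order, tridiagonal precision matrices are not lossless.
They become lossless when the corner entries $(1,n)$ and $(n,1)$ are admitted.
\end{rem}

\section{Efficiency of smaller working structures}\label{sec5}

We finally measure what is lost when the working family is too small.
The criterion is the average relative excess variance
\[
\loss(\Psi,\Omega)=\frac1k\tr\Big\{\cov\big(\hat\beta(\Omega,0)\big)^{-1}\cov\big(\hat\beta(\Psi,0)\big)\Big\}-1 .
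\]
It is invariant under reparametrization, so in this section we take $X^\top X=I$ and $Z^\top Z=I$.
Put $m=n-k$ and
\[
\Gamma=X^\top\Omega X,\quad \Xi=X^\top\Omega Z,\quad \Delta=Z^\top\Omega Z,\quad \Sigma=\Gamma-\Xi\Delta^{-1}\Xi^\top,\quad H_0=-\Xi\Delta^{-1}.
\]
Any $\Sigma\in\cS^+(k)$, $\Delta\in\cS^+(m)$ and $H_0\in\R^{k\times m}$ arise from some $\Omega$.
We have
\[
\hat\beta(\Psi,0)=X^\top y+HZ^\top y,\qquad H=(X^\top\Psi^{-1}X)^{-1}X^\top\Psi^{-1}Z .
\]
The covariance matrix of this estimator is $\sigma^2\{\Sigma+(H-H_0)\Delta(H-H_0)^\top\}$.
Therefore
\begin{equation}\label{loss}
\loss(\Psi,\Omega)=\frac1k\big\|\Sigma^{-1/2}(H-H_0)\Delta^{1/2}\big\|^2 .
\end{equation}

Consider first the working models of Vecchia (1988).
The observations are ordered, and the $i$th error is regressed on the errors in a set $J_i\subset\{1,\dots,i-1\}$, with free coefficients and free residual variance.
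This means that
\begin{equation}\label{vec}
\Psi^{-1}=\sum_{i=1}^nw_iw_i^\top,
\end{equation}
where $w_i$ is supported on $J_i\cup\{i\}$ and has a positive $i$th entry.
These families are not linear in general.
Part (i) below is a counterpart of the construction of stress matrices for lateration frameworks by Alfakih, Taheri and Ye (2013).

\begin{thm}\label{vecchia}
Let $X$ be in general position.
\begin{enumerate}
\item[(i)] Fix any order and any sets $J_i$ of size $\min(i-1,k)$.
For every $\Omega$ there is $\Psi$ of the form \eqref{vec} such that $\hat\beta(\Psi,K)=\hat\beta(\Omega,K)$ for all $K\in\cS^N(k)$ and all $y$.
\item[(ii)] Let $n\ge2k$.
Then $\sup_\Omega\inf_\Psi\loss(\Psi,\Omega)=\infty$, where the infimum is over all orders, all sets $J_i$ of size at most $k-1$, and all $\Psi$ of the form \eqref{vec}.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Let $X_{(j)}$ consist of the first $j\ge k$ rows of $X$.
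We claim that whenever $X_{(j)}^\top F\in\cS^+(k)$, there is a matrix $\Theta$ of order $j$ and of the form \eqref{vec} with $\Theta X_{(j)}=F$.
The case $j=n$, $F=\Omega^{-1}X$ proves (i).

For $j=k$, the matrix $\Theta=FX_{(k)}^{-1}$ is congruent to $X_{(k)}^\top F$.
It is therefore positive definite, and its triangular factorization has the required form.

For $j>k$, let $f^\top$ be the last row of $F$.
Choose $t>0$ so large that $X_{(j)}^\top F-ff^\top/t^2$ is positive definite.
The rows of $X$ indexed by $J_j$ form a basis.
So there is $w_j$, supported on $J_j\cup\{j\}$ and with last entry $t$, such that $X_{(j)}^\top w_j=f/t$.
The matrix $F'=F-w_jw_j^\top X_{(j)}$ has zero last row, and $X_{(j)}^\top F'=X_{(j)}^\top F-ff^\top/t^2$.
The claim follows by applying the induction hypothesis to the first $j-1$ rows of $F'$.

(ii) Choose $\epsilon>0$ smaller than every eigenvalue of every $k\times k$ principal submatrix of $XX^\top$, and put $Q=\epsilon I-XX^\top$.
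Each $w_i$ has at most $k$ nonzero entries, so $\tr(Q\Psi^{-1})=\sum_iw_i^\top Qw_i<0$.

Put $V=X+ZH^\top$.
Then $\hat\beta(\Psi,0)=\hat\beta(\Omega_V,0)$, so $\Psi^{-1}=VTV^\top+ZDZ^\top$ with positive definite $T$ and $D$ by Proposition~\ref{fixed}(i).
Hence
\[
0>\tr(Q\Psi^{-1})=\tr\big[T\{\epsilon(I+HH^\top)-I\}\big]+\epsilon\tr(D).
\]
It follows that the smallest eigenvalue of $HH^\top$ is less than $1/\epsilon$.
Since $m\ge k$, there is a $k\times m$ matrix $U$ with $UU^\top=I$.
Take $\Omega$ with $\Sigma=I$, $\Delta=I$ and $H_0=tU$, where $t>\epsilon^{-1/2}$.
By \eqref{loss}, every permitted $\Psi$ has $\loss(\Psi,\Omega)\ge(t-\epsilon^{-1/2})^2/k$.
Let $t\to\infty$.
\end{proof}

We return to linear working structures and restrict the true dispersion matrix.
For $\kappa>1$, put
\[
\loss_\kappa(\cL)=\sup_{\Omega}\ \inf_{\Psi\in\cS^+(n),\,\Psi^{-1}\in\cL}\loss(\Psi,\Omega),\qquad \rho_\kappa=\frac{(\kappa-1)^2}{4\kappa},
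\]
where $\Omega$ ranges over the matrices with condition number at most $\kappa$.
The matrix Kantorovich inequality (Marshall and Olkin, 1990) states that, for these $\Omega$,
\begin{equation}\label{kant}
(1+\rho_\kappa)\Sigma-\Gamma\in\cS^N(k).
\end{equation}
For $n\ge2k$, $\rho_\kappa$ is the classical worst-case loss of ordinary least squares.

\begin{thm}\label{trade}
There is an absolute constant $C$ such that the following holds for every design with $n\ge2k$ and every $\kappa>1$.
\begin{enumerate}
\item[(i)] Every working structure satisfies
\[
\loss_\kappa(\cL)\ge\rho_\kappa\left\{1-\frac{\dim\cL}{k(n-k)}-C\sqrt{\frac{k\log n}{n}}\right\}.
\]
\item[(ii)] For each $j=0,\dots,k$ there is a working structure, depending on $X$, with $\dim\cL=j(n-k)+2$ and $\loss_\kappa(\cL)\le\rho_\kappa(1-j/k)$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) By enlarging $C$, we may assume $m\ge3$.
Let $\mathcal B=\{X^\top\Theta Z:\Theta\in\cL\}$.
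For nonsingular $M\in\R^{k\times k}$, let $\Pi_M$ be the orthogonal projection of $\R^{k\times m}$ onto $M\mathcal B$.
Every $H$ available from $\cL$ lies in some $M\mathcal B$.

Put $a=(\kappa+1)/2$ and $b=(\kappa-1)/2$.
For $U\in\R^{k\times m}$ with $UU^\top=I$, take $\Gamma=aI$, $\Delta=aI$ and $\Xi=-bU$.
The eigenvalues of $\Omega$ lie in $[1,\kappa]$, and $\Sigma=(\kappa/a)I$, $H_0=(b/a)U$.
By \eqref{loss},
\begin{equation}\label{low}
\loss_\kappa(\cL)\ge\rho_\kappa\Big\{1-\frac1k\sup_M\|\Pi_MU\|^2\Big\}.
\end{equation}

We first replace the $\Pi_M$ by a finite family.
There is only one projection if $k=1$ or $\mathcal B=\{0\}$.
Otherwise put $\nu=km$.
By Cramer's rule, the entries of the $\nu\times\nu$ matrix $\Pi_M$ are $f_{uv}(M)/g(M)$, where $f_{uv}$ and $g$ are polynomials of degree at most $2\nu$ and $g(M)>0$.
Consider the at most $3\nu^4$ polynomials
\[
f_{uv}-i\nu^{-2}g\qquad(1\le u,v\le\nu,\ i\in\mathbb Z,\ |i|\le\nu^2).
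\]
Any $s$ real polynomials of degree at most $d$ in $q$ variables, with $s\ge q\ge2$, have at most $(50ds/q)^q$ sign patterns (Matou\v sek, 2002, Theorem 6.2.1).
So ours have at most $\exp(C_1k^2\log n)$ sign patterns.
If $M$ and $M'$ give the same pattern, the entries of $\Pi_M-\Pi_{M'}$ are at most $\nu^{-2}$ in absolute value.
Then $\|\Pi_MU\|^2$ and $\|\Pi_{M'}U\|^2$ differ by at most $k/\nu=1/m$.
Keep one nonsingular $M$ for each pattern that has one.

Now let $U$ consist of the first $k$ rows of a Haar distributed element of $SO(m)$.
Its entries have mean zero and variance $1/m$ and are uncorrelated, so $\E\|\Pi_MU\|^2\le\dim\cL/m$.
The function $\|\Pi_MU\|^2$ is $2\sqrt k$-Lipschitz.
An $L$-Lipschitz function on $SO(m)$ exceeds its mean by $t$ with probability at most $\exp(-cmt^2/L^2)$, where $c>0$ is absolute (Meckes, 2019, Theorem 5.17).
Take $t=C_2k\sqrt{k\log n/n}$ with $C_2$ large.
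Since $m\ge n/2$, a union bound over the retained $M$ gives a $U$ with
\[
\sup_M\|\Pi_MU\|^2\le\frac{\dim\cL}{m}+t+\frac1m .
\]
Substitution in \eqref{low} proves (i).

(ii) Let $\cL$ be spanned by $XX^\top$, $ZZ^\top$ and the matrices $XHZ^\top+ZH^\top X^\top$ in which $H$ vanishes outside its first $j$ rows.
Each such $H$ is attained by
\[
\Psi^{-1}=XX^\top+XHZ^\top+ZH^\top X^\top+tZZ^\top
\]
with $t$ large.
Then $\Sigma^{-1/2}H\Delta^{1/2}$ ranges over all matrices whose columns lie in a certain $j$-dimensional subspace of $\R^k$.
Let $P$ be the orthogonal projection onto the orthogonal complement of that subspace.
By \eqref{loss}, \eqref{kant} and $H_0\Delta H_0^\top=\Gamma-\Sigma$,
\[
k\inf_\Psi\loss(\Psi,\Omega)\le\tr\big\{P\Sigma^{-1/2}(\Gamma-\Sigma)\Sigma^{-1/2}\big\}\le(k-j)\rho_\kappa .\qedhere
\]
\end{proof}

\begin{rem}
When $k\log n=o(n)$, a structure with $\alpha k(n-k)$ parameters removes at most a fraction $\alpha+o(1)$ of the worst-case loss of ordinary least squares.
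This is asymptotically attained at $\alpha=j/k$.
For $j=k\ge2$, the structure in (ii) is Gauss--Markov lossless for the design from which it was built, but it is not lossless, by Proposition~\ref{size}.
Hence the exceptional set of designs in Theorem~\ref{main} cannot be removed.
\end{rem}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alfakih, A. Y., Taheri, N. and Ye, Y. (2013). On stress matrices of $(d+1)$-lateration frameworks in general position. \emph{Math. Program.} 137, 1--17.

Bernstein, D. I., Dewar, S., Gortler, S. J., Nixon, A., Sitharam, M. and Theran, L. (2024). Maximum likelihood thresholds via graph rigidity. \emph{Ann. Appl. Probab.} 34. arXiv:2108.02185.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

Connelly, R. (1982). Rigidity and energy. \emph{Invent. Math.} 66, 11--33.

Connelly, R., Gortler, S. J. and Theran, L. (2020). Generically globally rigid graphs have generic universally rigid frameworks. \emph{Combinatorica} 40, 1--37.

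Dette, H., Pepelyshev, A. and Zhigljavsky, A. (2016). Optimal designs in regression with correlated errors. \emph{Ann. Statist.} 44, 113--152.

Gortler, S. J., Healy, A. D. and Thurston, D. P. (2010). Characterizing generic global rigidity. \emph{Amer. J. Math.} 132, 897--939.

Gortler, S. J. and Thurston, D. P. (2014). Characterizing the universal rigidity of generic frameworks. \emph{Discrete Comput. Geom.} 51, 1017--1036.

Gross, E. and Sullivant, S. (2018). The maximum likelihood threshold of a graph. \emph{Bernoulli} 24, 386--407.

Jackson, B. and Jord\'an, T. (2005). Connected rigidity matroids and unique realizations of graphs. \emph{J. Combin. Theory Ser. B} 94, 1--29.

Kelly, S. D. and Micheletti, A. (2014). A class of minimal generically universally rigid frameworks. arXiv:1412.3436.

Kurata, H. (1998). A generalization of Rao's covariance structure with applications to several linear models. \emph{J. Multivariate Anal.} 67, 297--305.

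Laurent, M. and Varvitsiotis, A. (2014). Positive semidefinite matrix completion, universal rigidity and the Strong Arnold Property. \emph{Linear Algebra Appl.} 452, 292--317.

Markiewicz, A. (1996). Characterization of general ridge estimators. \emph{Statist. Probab. Lett.} 27, 145--148.

Marshall, A. W. and Olkin, I. (1990). Matrix versions of the Cauchy and Kantorovich inequalities. \emph{Aequationes Math.} 40, 89--93.

Matou\v sek, J. (2002). \emph{Lectures on Discrete Geometry}. Springer.

Meckes, E. S. (2019). \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press.

Mukasa, H. (2026). Parameter-free conditions for equality of general ridge estimators under spatial error models. arXiv:2601.18770.

Mukasa, H. and Tsukuda, K. (2025). Equality between two general ridge estimators and equivalence of their residual sums of squares. \emph{Statist. Papers} 66. arXiv:2405.20023.

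Puntanen, S. and Styan, G. P. H. (1989). The equality of the ordinary least squares estimator and the best linear unbiased estimator. \emph{Amer. Statist.} 43, 153--161.

Qu, A., Lindsay, B. G. and Li, B. (2000). Improving generalised estimating equations using quadratic inference functions. \emph{Biometrika} 87, 823--836.

Rao, C. R. (1967). Least squares theory using an estimated dispersion matrix and its application to measurement of signals. \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.} 1, 355--372.

Rao, C. R. (1976). Estimation of parameters in a linear model. \emph{Ann. Statist.} 4, 1023--1037.

Rue, H. and Held, L. (2005). \emph{Gaussian Markov Random Fields}. Chapman \& Hall/CRC.

Tsukuda, K. and Kurata, H. (2020). Covariance structure associated with an equality between two general ridge estimators. \emph{Statist. Papers} 61, 1069--1084.

Vecchia, A. V. (1988). Estimation and model identification for continuous spatial processes. \emph{J. R. Stat. Soc. Ser. B} 50, 297--312.

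Young, E. H. and Shah, R. D. (2024). Sandwich boosting for accurate estimation in partially linear models for grouped data. \emph{J. R. Stat. Soc. Ser. B} 86, 1286--1311.

\endgroup
\end{document}
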